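\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathcal{I}}

\title{Deep Generative Models Are Identifiable\\ under Unknown Missingness Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Variational autoencoders (VAEs) are widely used to impute data that are missing not at random. Existing guarantees exclude self-masking, allow little besides self-masking, or need a parametric model or a rich auxiliary variable. We show that Gaussian output noise and a nonlinear decoder can replace these restrictions. If the probability of a complete record is bounded below, the data distribution is identified whenever each missingness indicator ignores the latent variable and \emph{at least one} data variable. The missingness graph is unknown, its conditional probabilities are arbitrary, and the fitted VAE shares only its noise level with the true one. The graphical condition is also necessary. The result covers bounded networks and nondegenerate ReLU networks, for almost every output layer. If one binary auxiliary variable is available, the mask may depend on the data in any way. We also treat unknown noise, vanishing response probabilities and designs without complete cases, and we prove that maximum likelihood is consistent. The proofs use the complex zeros of the data density, which such mechanisms cannot cancel.
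\end{abstract}

\section{Introduction}\label{sec:intro}

An imputation method has to learn a distribution from records that were filtered by an unknown process. If the filter depends on nothing, or only on recorded values, it can be ignored in likelihood inference \cite{rubin}. Otherwise the data are missing not at random (MNAR). Two different data distributions may then produce the same incomplete records, and no sample size separates them.

A common approach is to fit a VAE together with a neural network for the mask \cite{ipsen,mazhang}. Ma and Zhang \cite{mazhang} asked when such a model determines the data distribution. They sought one guarantee for a wide range of missingness graphs, and they left open how to dispense with the auxiliary variable that their model, GINA, requires. The general question is still open, since their identifiability statement has a counterexample (Section~\ref{sec:challenge}). The recent guarantee of Xie, Xue and Wang \cite{xie} needs no auxiliary variable, but it forbids a variable from affecting its own missingness. For unrestricted data distributions this restriction cannot be avoided, because a single self-masking edge destroys identifiability \cite{mohan,nabi}.

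We show that the boundary for deep generative models lies at the opposite extreme, close to the complete graph. Our contributions are as follows.
\begin{itemize}[leftmargin=1.5em]
\item We prove identifiability, with no auxiliary variable, under every graph in which each indicator ignores the latent variable and at least one of the $D$ data variables (Theorem~\ref{thm:graph}). Self-masking and edges between indicators are allowed, and the graph need not be known. Every other graph fails, so the criterion is complete (Corollary~\ref{cor:complete}).
\item We prove that a binary auxiliary variable generically gives identifiability under an arbitrary mechanism $p(R\mid X)$ (Theorem~\ref{thm:bit}). The decoder and the mechanism are both nonparametric, and the completeness condition of shadow variable theory is not needed.
\item We determine what is identified when the noise is unknown and response probabilities may vanish (Theorem~\ref{thm:tilt}). We also cover designs with no complete cases, and prove consistency of maximum likelihood over networks of unrestricted size (Section~\ref{sec:learning}).
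\end{itemize}

\section{Backgrounds}

\subsection{Problem setting}

\noindent\textbf{Basic notation.} Let $\I=\{1,\dots,D\}$, and write $x_S$ for the coordinates of $x$ in $S\subset\I$. A \emph{VAE} consists of a prior for $Z\in\R^H$, a Borel decoder $f:\R^H\to\R^D$ and a positive definite matrix $\Sigma=\operatorname{diag}(\sigma_1^2,\dots,\sigma_D^2)$. It generates
\[
Y=f(Z),\qquad X=Y+\epsilon,\qquad \epsilon\sim\mathcal N(0,\Sigma)\text{ independent of }Z.
\]
We write $\nu$ for the law of $Y$ and $p$ for the density of $X$. The mask $R\in\{0,1\}^D$ has $R_d=1$ when $X_d$ is recorded. It splits $X$ into an observed part $X_o$ and a missing part $X_m$. The \emph{observed law} is the law of $(X_o,R)$.

The \emph{propensity} is $\pi(x)=P(R_1=\dots=R_D=1\mid X=x)$. Complete records have sub-density $p\pi$, so the observed law determines this product. We say that $\pi$ has \emph{order at most $n$} if it is a finite product of nonnegative measurable functions, each depending on at most $n$ coordinates.

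\medskip\noindent\textbf{Problem setting.} A \emph{competitor} is a second VAE and mechanism, marked by tildes, with the same observed law as the ground truth. It has its own latent dimension, prior, decoder and missingness graph. As in \cite{mazhang}, the goal is to show that $\tilde p=p$. This also identifies the imputation distributions $p(X_m\mid X_o)$.

\subsection{Challenges in MNAR identification}\label{sec:challenge}

Identifiability from complete data does not carry over to MNAR data. Proposition~1 of \cite{mazhang} asserts that it does, under subset identifiability and positivity. Its proof sums the joint law of a block of variables and $R$ over all values of $R$, including values for which that block is not observed.

The example offered in \cite[Appendix~C]{mazhang} as satisfying the assumptions shows that the conclusion can fail. It has independent coordinates with $Z_d\sim\mathcal N(\mu,1)$, $X_d=Z_d+\epsilon_d$ and $P(R_d=1\mid X,Z)=\operatorname{sig}(\beta Z_d)$, where $\operatorname{sig}$ is the logistic function. If $\phi$ is the standard normal density, then
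\[
\phi(z+\tfrac12)\operatorname{sig}(z)=\phi(z-\tfrac12)\operatorname{sig}(-z).
\]
So $(\mu,\beta)=(-\frac12,1)$ and $(\frac12,-1)$ have the same observed law and different means. This sign ambiguity is known from \cite{miao}. A valid guarantee has to use some property of $p$ that a change of mechanism cannot imitate.

\subsection{Variational autoencoders and their complex zeros}

Let $\phi_\Sigma$ be the density of $\epsilon$. Then
\begin{equation}\label{eq:laplace}
p(x)=\phi_\Sigma(x)L(x),\qquad L(x)=\int \exp\big(x^\top\Sigma^{-1}y-\tfrac12y^\top\Sigma^{-1}y\big)\,\nu(dy).
\end{equation}
For $a,b\in\R^D$ we have
\begin{equation}\label{eq:ridge}
|L(a+ib)|\le L(a)\le \exp(\tfrac12a^\top\Sigma^{-1}a).
\end{equation}
Thus $p$ extends to an entire function on $\C^D$, however irregular the decoder and prior are. It is positive on $\R^D$, but it may vanish on complex hypersurfaces. A factor that ignores $x_j$ can only account for zeros that form lines parallel to the $j$th axis. We will see that typical decoders produce no such lines.

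\section{Establishing identifiability under MNAR}

\subsection{Sufficient conditions under an unknown graph}

Fix $1\le k\le D$. The main case is $k=1$.

\medskip\noindent\textbf{Data setting D1($k$).} The law of $R$ given $(X,Z)$ factorizes along a directed acyclic graph in which all children of indicators are indicators. No indicator has $Z$ as a parent, and each has at most $D-k$ parents among $X_1,\dots,X_D$.

Setting all indicators to one in the factorization shows that $\pi$ has order at most $D-k$. Our identifiability proofs use only this consequence. Different indicators may ignore different variables.

\medskip\noindent\textbf{Assumption A1 (overlap).} There is $c>0$ such that $\pi\ge c$ almost everywhere.

This is the usual positivity condition \cite{li,xie}. The constant need not be known. It holds for a sigmoid mask network with a bounded hidden layer.

\medskip\noindent\textbf{Assumption A2($k$) (no coordinate planes of zeros).} There are no $S\subset\I$ with $|S|\ge k$ and $a\in\C^{\I\setminus S}$ such that $p$ vanishes on all of $\{x\in\C^D:x_{\I\setminus S}=a\}$.

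\medskip\noindent\textbf{Assumption A3 (rough directions).} Call $v\in\R^D$ \emph{rough} if $v^\top Y$ is bounded or has an atom. The rough vectors span $\R^D$.

Bounded decoders satisfy A3 automatically. For ReLU decoders, atoms arise in the directions normal to the flat pieces of the image.

\begin{theorem}[Identifiability under an unknown missingness graph]\label{thm:graph}
Let the ground truth satisfy D1($k$), A1, A2($k$) and A3. Then every competitor with $\tilde\Sigma=\Sigma$ that satisfies D1($k$) and A1 has $\tilde p=p$, $\tilde\nu=\nu$ and $\tilde\pi=\pi$ almost everywhere.
\end{theorem}

Nothing is assumed about the competitor's decoder, prior or latent dimension. The theorem rests on two lemmas, proved in Appendices~\ref{app:poles} and~\ref{app:liouville}.

\begin{lemma}[Missingness cannot cancel zeros]\label{lem:poles}
Let $p,\tilde p$ be VAE densities, with $p$ satisfying A2($k$). Let $\pi,\tilde\pi$ have order at most $D-k$, and suppose that $p\pi=\tilde p\tilde\pi>0$ almost everywhere on some open box. Then $\tilde p/p$ extends to an entire function.
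\end{lemma}

\begin{lemma}[A Liouville theorem for VAEs]\label{lem:liouville}
Let $p,\tilde p$ be VAE densities with the same $\Sigma$, with $p$ satisfying A3. If $\tilde p/p$ extends to an entire function and is bounded on $\R^D$, then $\tilde p=p$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:graph}]
The complete records give $p\pi=\tilde p\tilde\pi$. The ratio $\tilde p/p$ is entire by Lemma~\ref{lem:poles}. On $\R^D$ it equals $\pi/\tilde\pi$ almost everywhere, so it is bounded by A1. Lemma~\ref{lem:liouville} gives $\tilde p=p$, and hence $\tilde\pi=\pi$. Gaussian convolution is injective, so $\tilde\nu=\nu$.
\end{proof}

\noindent\textbf{Remark: the noise level.} If $\Sigma=\sigma^2I$, then $\sigma$ is the largest noise level at which a model satisfying D1($k$) and A1 fits the observed law. Indeed, a competitor with $\tilde\sigma>\sigma$ can move its excess noise into its latent variable. By Theorem~\ref{thm:graph}, $\nu$ would then be a nondegenerate Gaussian convolution, which contradicts A3.

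\subsection{Verifying the assumptions for neural decoders}

Assumption A2 can be checked without locating any zeros. Call a VAE \emph{$k$-redundant} if, for every $S$ of size $k$, $Y$ is almost surely a measurable function of $Y_S$. This is an almost sure version of Assumption A5 in \cite{mazhang}.

\begin{lemma}[Two criteria for A2]\label{lem:criteria}
A $k$-redundant VAE satisfies A2($k$). If the support of $\nu$ is compact and each coordinate attains its maximum at only one point of it, then A2($1$) holds.
\end{lemma}

Write a neural decoder as $f=Wg+b$, where $g:\R^H\to\R^N$ is the output of the last hidden layer. A continuous piecewise affine $g$, with finitely many pieces, has a \emph{simple vertex} at $z_0$ if two conditions hold. First, $g(z)\ne g(z_0)$ for all $z\ne z_0$. Second, in suitable affine coordinates $\xi$ centred at $z_0$,
\begin{equation}\label{eq:vertex}
g=g(z_0)+\sum_{n=1}^H\big[\alpha_n^+\max(\xi_n,0)+\alpha_n^-\min(\xi_n,0)\big]\qquad\text{near }z_0,
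\end{equation}
where the $2H$ vectors $\alpha_n^\pm$ are linearly independent. Thus $H$ ReLU kinks cross at $z_0$, and all of them reach the last hidden layer.

\begin{proposition}[Neural decoders]\label{prop:nets}
Fix a prior, a bias $b$ and a map $g$ of any depth. The following hold for Lebesgue almost every $W\in\R^{D\times N}$.
\begin{enumerate}[label=(\alph*),nosep]
\item If $g$ is bounded, as with tanh or sigmoid units, then A2($1$) and A3 hold.
\item If $g$ has a simple vertex, the prior is a nondegenerate Gaussian and $D\ge2H$, then A2($1$) and A3 hold.
\item If $g$ is locally Lipschitz and $D>H$, then the VAE is $(H+1)$-redundant.
\end{enumerate}
A single ReLU layer with $N\ge3H$ units has a simple vertex for almost all weights and biases.
\end{proposition}

See Appendix~\ref{app:nets} for the proofs. The exceptional set of $W$ does not depend on the mechanism. In cases (a) and (b), a typical decoder is therefore identified under all mechanisms satisfying D1($1$) and A1 at once.

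\subsection{Necessity of the conditions}

\begin{corollary}[A complete graphical criterion]\label{cor:complete}
Let $G$ be a directed acyclic graph that assigns to each indicator a set of parents among $Z$, $X_1,\dots,X_D$ and the other indicators. Consider all VAEs with a given $\Sigma$ that satisfy A2($1$) and A3, and all mechanisms that factorize along $G$ and satisfy A1. The observed law determines $p$ throughout this class if and only if no indicator has $Z$ as a parent and no indicator has all of $X_1,\dots,X_D$ as parents.
\end{corollary}

The next result shows that the conclusion of Theorem~\ref{thm:graph} fails for linear decoders with Gaussian priors. These satisfy A2($1$), since a Gaussian density has no zeros.

\begin{proposition}[Linear decoders]\label{prop:linear}
Let $2\le k\le D$, $\Sigma=I$, $Z\sim\mathcal N(0,I_k)$ and $f(z)=Wz$, where all $k\times k$ minors of $W$ are nonzero. There are a second prior for the same decoder, and two mechanisms satisfying D1($k-1$) and A1, such that the observed laws agree and $\tilde p/p=1+\delta\sin(v^\top x)$ with $\delta\ne0$ and $v\neq0$.
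\end{proposition}

So A3 cannot be deleted from Theorem~\ref{thm:graph}. Appendix~\ref{app:necessity} proves both results, and shows that A2 cannot be deleted either.

\subsection{Relaxing the graph assumption (D1) with one auxiliary bit}

\noindent\textbf{Data setting D2.} A variable $U$ is always observed. Given $U=u$, the data follow a VAE with prior $P_u$ and density $p_u$. The decoder and $\Sigma$ do not depend on $u$. The mask is independent of $(U,Z)$ given $X$, and $p(R\mid X)$ is arbitrary. A competitor has the same observed law given each value of $U$.

Here $U$ enters through the prior, as it does in the identifiable VAE \cite{khemakhem} and in GINA. We call the family $(p_u)$ \emph{coprime} if its common zeros in $\C^D$ contain no hypersurface.

\begin{theorem}[Identifiability under arbitrary dependence on the data]\label{thm:bit}
Let the ground truth satisfy D2 and A1 with $U\in\{0,1\}$, and let $p_0$ satisfy A3. If $(p_0,p_1)$ is coprime, then every competitor with $\tilde\Sigma=\Sigma$ that satisfies D2 and A1 has $\tilde p_0=p_0$ and $\tilde p_1=p_1$.

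Moreover, fix any decoder, any $\Sigma$, any $P_0$ and any positive definite $\Lambda$. If $P_1=\mathcal N(\mu,\Lambda)$, then $(p_0,p_1)$ is coprime for almost every $\mu\in\R^H$.
\end{theorem}

See Appendix~\ref{app:bit} for the proof. The theorem applies to \emph{every} bounded decoder, injective or not, in every dimension.

\subsection{Relaxing overlap (A1) and the known noise level}

If the competitor also satisfies the condition on zeros, we can drop A1, A3 and the common noise level. The remaining ambiguity is finite-dimensional. Recall that the priors $(P_u)$ are \emph{complete} if a function with mean zero under each of them vanishes almost surely under each of them. An example is a Gaussian family with common covariance whose means fill an open set.

\begin{theorem}[Identifiability without overlap]\label{thm:tilt}
Let $\Sigma$ and $\tilde\Sigma$ be arbitrary, and let $\pi>0$ almost everywhere on some open box. Assume that either
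\begin{enumerate}[label=(\alph*),nosep]
\item the ground truth and the competitor both satisfy D1($k$) and A2($k$); or
\item both satisfy D2 and both have coprime densities, as they do when their priors are complete.
\end{enumerate}
Then there is a real polynomial $Q$ of degree at most two such that $\tilde p=e^Qp$ in case (a), and $\tilde p_u=e^Qp_u$ for all $u$ in case (b). Each of the following conditions forces $Q=0$:
\begin{enumerate}[label=(\roman*),nosep]
\item $\log\pi(x)$ and $\log\tilde\pi(x)$ are $o(|x|)$ as $|x|\to\infty$;
\item $p$ and $\tilde p$ have the same finite first and second moments;
\item in case (b), the true priors are complete and no nonzero polynomial of degree at most two vanishes at $f(Z)$ almost surely.
\end{enumerate}
\end{theorem}

See Appendix~\ref{app:tilt} for the proof. Case (b) with (iii) is an exact guarantee for a GINA-type model whose mask depends arbitrarily on $X$, with no tail condition. In case (a), Proposition~\ref{prop:linear} shows that $D-k$ parents is the exact limit, because both of its models are $k$-redundant.

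\section{Learning and imputation}\label{sec:learning}

\noindent\textbf{Designs without complete cases.} In educational and survey data, each unit often sees only a booklet of items. The choice of booklet may depend on the unit's latent state.

\medskip\noindent\textbf{Data setting D3.} A booklet $B\in\{O_1,\dots,O_J\}$ is recorded, where the sets $O_l$ cover $\I$. It is drawn with unknown probabilities $P(B=O_l\mid X,Z)=w_l(Z)>0$. Variables outside $B$ are missing. Given $(X,Z)$ and $B=O_l$, all of $X_{O_l}$ is recorded with probability $\pi_l(X_{O_l})$. The function $\pi_l$ is bounded away from zero and has order at most $|O_l|-1$.

\begin{corollary}[Identifiability without complete cases]\label{cor:booklet}
Let the ground truth be $k$-redundant and satisfy D3. Suppose that the law of $X_{O_l}$ given $B=O_l$ satisfies A2($1$) and A3 for each $l$. Suppose also that the graph joining booklets with at least $k$ common items is connected. Then every competitor with $\tilde\Sigma=\Sigma$ that satisfies D3 has $\tilde p=p$.
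\end{corollary}

For a tanh network and almost every output layer, the conditions on the VAE hold with $k=H+1$, whatever the $w_l$ are. So booklets of $H+2$ items suffice, however large $D$ is.

\medskip\noindent\textbf{Maximum likelihood.} Theorem~\ref{thm:graph} allows any competing decoder, and this lets us prove consistency without restricting the architecture. Fix $\Sigma$, $M<\infty$ and $0<c<\frac12$. Let $\mathcal M$ contain all VAEs with noise $\Sigma$ and $\E|Y|^2\le M$. Pair them with all mechanisms satisfying D1($k$) whose conditional probabilities are $M$-Lipschitz in $x$ and lie in $[c,1-c]$.

\begin{theorem}[Consistency]\label{thm:mle}
Let the ground truth belong to $\mathcal M$ and satisfy A2($k$) and A3. From $n$ independent incomplete records, choose a member of $\mathcal M$ whose average observed-data log-likelihood is at least that of the ground truth minus $o_P(1)$. Then its density $\hat p_n$ satisfies $\|\hat p_n-p\|_{L^1}\to0$ in probability.
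\end{theorem}

It is enough that a variational lower bound on the log-likelihood, such as the objective in \cite{ipsen,mazhang}, reaches this level. Both results are proved in Appendix~\ref{app:learning}.

\section{Related works}

\noindent\textbf{Deep generative models.} Ipsen et al.\ \cite{ipsen} introduced the joint training of a VAE and a mask network. Our question, the redundancy condition and the use of a cover by observable blocks come from \cite{mazhang}. The closest later guarantee is that of Xie et al.\ \cite{xie}. They assume that $R_d$ is independent of $X_d$ and of the other indicators, given the remaining variables and a latent variable independent of $X$. They leave the data distribution free, so neither result contains the other. In Theorem~\ref{thm:graph} the ignored variable is arbitrary and unknown, and indicators may cause each other. For complete data, identifiability of the latent representation is studied in \cite{khemakhem,kivva}.

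\medskip\noindent\textbf{Graphical and parametric identification.} With an unrestricted data distribution, the joint law of $(X,R)$ is identified exactly when the graph has no self-masking edge and no colluder $X_j\to R_d\leftarrow R_j$ \cite{nabi}. Li et al.\ \cite{li} allow self-masking under a completeness condition, but then $R_d$ may depend directly on no other incomplete variable. Parametric results exist for normal mixtures \cite{miao}, probabilistic PCA \cite{sportisse} and exponential families in the criss-cross graph \cite{guo}. The first step of Lemma~\ref{lem:poles} is a higher-order form of the familiar cancellation of selection factors in an odds ratio \cite{liang,guo}.

\medskip\noindent\textbf{Shadow variables.} The variable $U$ in D2 is a shadow variable. Nonparametric results for such variables assume that $U$ is complete for $X$ \cite{dhault,miaott}, which is impossible for binary $U$ and continuous $X$. Without completeness, earlier work restricts the outcome model \cite{tang} or the response model \cite{beppu} parametrically, or obtains bounds \cite{chen}. Eliminating $\pi$ by comparing values of $U$ goes back at least to \cite{tang}.

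\medskip\noindent\textbf{Analytic tools.} Separating factors through their complex zero sets is an idea from blind deconvolution \cite{lane}, and coprimality is the standard condition in multichannel blind identification \cite{xu}. The first inequality in \eqref{eq:ridge} is the ridge property from the decomposition theory of probability laws \cite{linnik}. Proposition~\ref{prop:nets}(c) is an instance of the probabilistic embedding theorem in \cite{baranski}.

\section{Conclusion}

For typical nonlinear VAEs with Gaussian noise, and under overlap, the data distribution is identified as soon as each indicator ignores the latent variable and one data variable. One auxiliary bit can replace the second requirement.

The results have limits. They use the exact Gaussian form of the noise, so they do not cover categorical data. They identify $p(X)$ and $p(X_m\mid X_o)$, and make no claim about network weights or the pattern-specific law $p(X_m\mid X_o,R)$. We give no convergence rates and report no experiments. The proofs use analytic continuation, and Theorems~\ref{thm:graph} and~\ref{thm:bit} use overlap in the tails, so worst-case rates may be slow.

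\begin{thebibliography}{99}\small
\bibitem{ahlfors} L.~Ahlfors and M.~Heins. Questions of regularity connected with the Phragm\'en--Lindel\"of principle. \emph{Annals of Mathematics}, 50:341--346, 1949.
\bibitem{baranski} K.~Bara\'nski, Y.~Gutman and A.~\'Spiewak. A probabilistic Takens theorem. \emph{Nonlinearity}, 33, 2020.
\bibitem{beppu} K.~Beppu and K.~Morikawa. Verifiable identification condition for nonignorable nonresponse data with categorical instrumental variables. arXiv:2304.02270, 2023.
\bibitem{chen} H.~Chen, D.~Simchi-Levi and R.~Xiong. AI-generated measurements for identification and inference with missing data: a weak shadow variable approach. arXiv:2602.16061, 2026.
\bibitem{chirka} E.~M. Chirka. \emph{Complex Analytic Sets}. Kluwer, 1989.
\bibitem{dhault} X.~D'Haultf\oe uille. A new instrumental method for dealing with endogenous selection. \emph{Journal of Econometrics}, 154, 2010.
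\bibitem{guo} A.~Guo, J.~Zhao and R.~Nabi. Sufficient identification conditions and semiparametric estimation under missing not at random mechanisms. In \emph{UAI}, 2023.
\bibitem{ipsen} N.~B. Ipsen, P.-A. Mattei and J.~Frellsen. not-MIWAE: deep generative modelling with missing not at random data. In \emph{ICLR}, 2021.
\bibitem{khemakhem} I.~Khemakhem, D.~Kingma, R.~Monti and A.~Hyv\"arinen. Variational autoencoders and nonlinear ICA: a unifying framework. In \emph{AISTATS}, 2020.
\bibitem{kivva} B.~Kivva, G.~Rajendran, P.~Ravikumar and B.~Aragam. Identifiability of deep generative models without auxiliary information. In \emph{NeurIPS}, 2022.
\bibitem{lane} R.~G. Lane and R.~H.~T. Bates. Automatic multidimensional deconvolution. \emph{Journal of the Optical Society of America A}, 4, 1987.
\bibitem{levin} B.~Ya. Levin. \emph{Lectures on Entire Functions}. American Mathematical Society, 1996.
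\bibitem{li} Y.~Li, W.~Miao, I.~Shpitser and E.~J. Tchetgen Tchetgen. A self-censoring model for multivariate nonignorable nonmonotone missing data. \emph{Biometrics}, 79, 2023.
\bibitem{liang} K.-Y. Liang and J.~Qin. Regression analysis under non-standard situations: a pairwise pseudolikelihood approach. \emph{Journal of the Royal Statistical Society B}, 62, 2000.
\bibitem{linnik} Yu.~V. Linnik and I.~V. Ostrovskii. \emph{Decomposition of Random Variables and Vectors}. American Mathematical Society, 1977.
\bibitem{mazhang} C.~Ma and C.~Zhang. Identifiable generative models for missing not at random data imputation. In \emph{NeurIPS}, 2021. arXiv:2110.14708.
\bibitem{miao} W.~Miao, P.~Ding and Z.~Geng. Identifiability of normal and normal mixture models with nonignorable missing data. \emph{Journal of the American Statistical Association}, 111, 2016.
\bibitem{miaott} W.~Miao and E.~J. Tchetgen Tchetgen. On varieties of doubly robust estimators under missingness not at random with a shadow variable. \emph{Biometrika}, 103, 2016.
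\bibitem{mohan} K.~Mohan and J.~Pearl. Graphical models for processing missing data. \emph{Journal of the American Statistical Association}, 116, 2021.
\bibitem{nabi} R.~Nabi, R.~Bhattacharya and I.~Shpitser. Full law identification in graphical models of missing data: completeness results. In \emph{ICML}, 2020.
\bibitem{rubin} D.~B. Rubin. Inference and missing data. \emph{Biometrika}, 63, 1976.
\bibitem{sportisse} A.~Sportisse, C.~Boyer and J.~Josse. Estimation and imputation in probabilistic principal component analysis with missing not at random data. In \emph{NeurIPS}, 2020.
\bibitem{tang} G.~Tang, R.~J.~A. Little and T.~E. Raghunathan. Analysis of multivariate missing data with nonignorable nonresponse. \emph{Biometrika}, 90, 2003.
\bibitem{vaart} A.~W. van der Vaart. \emph{Asymptotic Statistics}. Cambridge University Press, 1998.
\bibitem{xie} H.~Xie, F.~Xue and X.~Wang. Identifiable deep latent variable models for MNAR data. arXiv:2603.24771, 2026.
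\bibitem{xu} G.~Xu, H.~Liu, L.~Tong and T.~Kailath. A least-squares approach to blind channel identification. \emph{IEEE Transactions on Signal Processing}, 43, 1995.
\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lem:poles}}\label{app:poles}

We use the following standard facts about analytic sets \cite{chirka}. The zero set of a nonzero entire function on $\C^D$ is empty or a hypersurface, that is, an analytic set of pure codimension one. The same holds for the polar set of a meromorphic function, which is the set where it is not holomorphic. A hypersurface has at most countably many irreducible components. An irreducible hypersurface contained in a finite union of hypersurfaces is a component of one of them.

Put $\rho=\tilde p/p$ and $\gamma=\log\rho$, which is real analytic on $\R^D$. Almost everywhere on the box, $\gamma=\log\pi-\log\tilde\pi$ is a finite sum of finite-valued functions of at most $D-k$ coordinates. For $S\subset\I$ define the mixed difference
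\[
\Delta_S\gamma(x,a)=\sum_{T\subset S}(-1)^{|S\setminus T|}\,\gamma(x_T,a_{\I\setminus T}).
\]
If $|S|>D-k$, each summand of $\gamma$ ignores some coordinate in $S$, so $\Delta_S$ annihilates it. Hence $\Delta_S\gamma(x,a)=0$ for almost all $x,a$ in the box. By analyticity, this holds for all $x,a\in\R^D$.

M\"obius inversion gives $\gamma(x)=\sum_{S\subset\I}\Delta_S\gamma(x,0)$. Therefore there are integers $n_T$ such that
\[
\rho(x)=\prod_{|T|\le D-k}\rho(x_T,0)^{n_T}=\frac{F(x)}{\prod_{|T|\le D-k}F_T(x_T)}.
\]
Here $F$ is entire, and each $F_T$ is a nonnegative power of $p(x_T,0)$ or of $\tilde p(x_T,0)$. So $F_T$ is entire and not identically zero. After clearing denominators, the identity extends from $\R^D$ to $\C^D$.

Suppose that the polar set of $\rho$ has an irreducible component $V$. Then $p=0$ on $V$. Also, $V$ lies in the union of the sets $\{F_T=0\}\times\C^{\I\setminus T}$, so it is a component of one of them. Thus $V=V_T\times\C^{\I\setminus T}$ with $V_T\ne\emptyset$ and $|\I\setminus T|\ge k$. This contradicts A2($k$), so $\rho$ is entire. \qed

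\section{Proof of Lemma~\ref{lem:liouville}}\label{app:liouville}

We use the following form of the Phragm\'en--Lindel\"of principle.

\medskip\noindent\textbf{Theorem (Ahlfors and Heins \cite{ahlfors}).} \emph{Let $V\ge0$ be subharmonic in the upper half-plane, with limit zero at every real point and $V(w)=O(1+|w|)$. Then $\kappa=\sup V(w)/\operatorname{Im}w$ is finite, and $V(re^{i\theta})/r\to\kappa\sin\theta$ as $r\to\infty$ for almost every $\theta\in(0,\pi)$.}

\medskip\noindent\textbf{Step 1: restriction to a line.} By \eqref{eq:laplace}, $\rho=\tilde p/p=\tilde L/L$. Let $\rho\le C$ on $\R^D$. Fix $a\in\R^D$ and a rough vector $v$. For $t\in\C$ put
\[
\ell(t)=L(a+t\Sigma v)=\int_\R e^{t\zeta}\,m(d\zeta),\qquad \psi(t)=\log\frac{|\rho(a+t\Sigma v)|}{C}.
\]
The finite positive measure $m$ has the same null sets as the law of $v^\top Y$. So $m$ has compact support or an atom. The function $\psi$ is subharmonic on $\C$, satisfies $\psi(\bar t)=\psi(t)$, and is nonpositive on $\R$.

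It suffices to show that $\psi$ is bounded above. Liouville's theorem then makes $\rho$ constant on every line with direction $\Sigma v$. These directions span $\R^D$ by A3, so $\rho$ is constant. The constant is one because $p$ and $\tilde p$ are densities.

\medskip\noindent\textbf{Step 2: a local bound.} For real $s$ let $\lambda(s)=\log\ell(s)$. This function is smooth and convex, and $\lambda(s)=O(1+s^2)$ by \eqref{eq:ridge} and convexity. Hence $\lambda'(s)=O(1+|s|)$. Applying \eqref{eq:ridge} to both models gives
\[
|\ell(t)|\le\ell(\operatorname{Re}t),\qquad |\tilde L(a+t\Sigma v)|\le C\,\ell(\operatorname{Re}t).
\]
So $\Psi(t)=\lambda(\operatorname{Re}t)-\log|\ell(t)|$ satisfies $\Psi\ge0$ and $\psi\le\Psi$.

Let $|t-t_0|\le\delta$ and $s=\operatorname{Re}t_0$. By subharmonicity, $\psi(t)$ is at most the mean of $\Psi$ over the disc of radius $\delta$ about $t$. Since $\Psi\ge0$, this is at most four times its mean over the disc of radius $2\delta$ about $t_0$. On the larger disc, the mean of $\log|\ell|$ is at least $\log|\ell(t_0)|$. By convexity and symmetry, the mean of $\lambda(\operatorname{Re}\,\cdot)$ there is at most $\frac12[\lambda(s+2\delta)+\lambda(s-2\delta)]$. Therefore
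\begin{equation}\label{eq:disc}
\psi(t)\le2\big[\lambda(s+2\delta)+\lambda(s-2\delta)-2\log|\ell(t_0)|\big].
\end{equation}
Taking $t_0$ real gives
\begin{equation}\label{eq:second}
\psi(s+iy)\le2\big[\lambda(s+2y)+\lambda(s-2y)-2\lambda(s)\big],\qquad s,y\in\R.
\end{equation}

\medskip\noindent\textbf{Step 3: $m$ has compact support.} Now $\lambda$ is Lipschitz, so $\max(\psi(t),0)=O(|t|)$ by \eqref{eq:second}. Also, $\lambda(s)/s$ has a finite limit as $s\to+\infty$. Thus \eqref{eq:second} gives $\max(\psi(s+i\tau s),0)=o(s)$ for each $0<\tau<\frac12$. The Ahlfors--Heins theorem, applied to $V=\max(\psi,0)$, yields $\kappa=0$. So $\psi\le0$ in the upper half-plane, and by symmetry everywhere.

\medskip\noindent\textbf{Step 4: $m$ has an atom.} Let the atom be at $\zeta_0$, with mass $m_0$. We first bound $\psi$ on the imaginary axis. For every real $y$,
\[
\Big|\frac1{2\delta}\int_{y-\delta}^{y+\delta}e^{-i\eta\zeta_0}\ell(i\eta)\,d\eta-m_0\Big|
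\le\int_{\zeta\ne\zeta_0}\Big|\frac{\sin(\delta(\zeta-\zeta_0))}{\delta(\zeta-\zeta_0)}\Big|\,m(d\zeta).
\]
By dominated convergence, we can fix $\delta$ so that the right side is at most $m_0/2$. Every point of the imaginary axis is then within $\delta$ of an imaginary point $t_0$ with $|\ell(t_0)|\ge m_0/2$. By \eqref{eq:disc}, there is $K\ge0$ such that $\psi\le K$ on both axes.

For $w$ in the upper half-plane, put $V(w)=\max(\psi(\sqrt w)-K,0)$, with $\sqrt w$ in the first quadrant. By \eqref{eq:second}, $V(w)=O(1+|w|)$. The Ahlfors--Heins theorem gives, for almost every $\tau>0$,
\begin{equation}\label{eq:ray}
s^{-2}\max\big(\psi(s+i\tau s)-K,0\big)\longrightarrow2\kappa\tau\qquad(s\to+\infty).
\end{equation}
We compare this limit, which is linear in $\tau$, with a bound that is quadratic in $\tau$. Let $h=2\tau\le\frac12$. For $0\le s\le r$,
\[
\lambda(s+hs)+\lambda(s-hs)-2\lambda(s)\le hr\int_{(1-h)s}^{(1+h)s}\lambda''(\eta)\,d\eta.
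\]
Only $\eta\in[0,2r]$ occur. Each such $\eta$ occurs for a set of $s$ of length at most $2h\eta/(1-h^2)\le6hr$. Integrating \eqref{eq:second} over $s$ therefore gives, for $r\ge1$,
\[
\int_0^r\max\big(\psi(s+i\tau s),0\big)\,ds\le12h^2r^2\big[\lambda'(2r)-\lambda'(0)\big]\le K_1\tau^2r^3,
\]
where $K_1$ does not depend on $\tau$ or $r$. With \eqref{eq:ray}, this yields $\frac23\kappa\tau\le K_1\tau^2$ for almost every small $\tau$. Hence $\kappa=0$, and $\psi\le K$ in the first quadrant. Replacing $v$ by $-v$ and using conjugation bounds $\psi$ in the other three quadrants. \qed

\section{Proofs of Lemma~\ref{lem:criteria} and Proposition~\ref{prop:nets}}\label{app:nets}

Suppose that $p$ vanishes on the plane $\{x_{\I\setminus S}=a\}$. Take $x_S$ imaginary in \eqref{eq:laplace}. Uniqueness of Fourier transforms gives
\begin{equation}\label{eq:cond}
\E[h(Y)\mid Y_S]=0,\qquad h(y)=\exp\Big(\sum_{d\notin S}a_dy_d/\sigma_d^2-\tfrac12y^\top\Sigma^{-1}y\Big).
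\end{equation}
The function $h$ is bounded, continuous and nowhere zero. To prove A2($k$), it is enough to contradict \eqref{eq:cond} for $|S|=k$.

\paragraph{Proof of Lemma~\ref{lem:criteria}.} Under redundancy, $\E[h(Y)\mid Y_S]=h(Y)\ne0$. For the second claim, let $S=\{j\}$ and let $y^*$ be the maximizer of $y_j$ on the support. The caps $\{y\in\operatorname{supp}\nu:y_j>y^*_j-\delta\}$ have positive mass. By compactness they shrink to $y^*$ as $\delta\to0$, so the mean of $h$ over them tends to $h(y^*)\ne0$. But each of these means is zero by \eqref{eq:cond}. \qed

\paragraph{Proof of Proposition~\ref{prop:nets}(a).} Every vector is rough, so A3 holds. Let $\Gamma$ be the compact support of $g(Z)$. The convex function $w\mapsto\max_{\gamma\in\Gamma}w^\top\gamma$ is differentiable almost everywhere, and every maximizer is a subgradient. So for almost every $W$, each row of $W$ has a unique maximizer in $\Gamma$. Since $\operatorname{supp}\nu=W\Gamma+b$, Lemma~\ref{lem:criteria} gives A2($1$).

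This argument depends only on $\Gamma$ and applies to any subset of the rows. It therefore also covers the booklet laws in Corollary~\ref{cor:booklet}. \qed

\paragraph{Proof of Proposition~\ref{prop:nets}(b).} Let $E^\pm$ be the span of $W\alpha_1^\pm,\dots,W\alpha_H^\pm$. By \eqref{eq:vertex}, $Y$ lies in each of the two flats $f(z_0)+E^\pm$ with positive probability. So all vectors orthogonal to $E^+$, and all vectors orthogonal to $E^-$, are rough. As $D\ge2H$, almost every $W$ has $E^+\cap E^-=\{0\}$. The two orthogonal complements then span $\R^D$, which proves A3.

For A2($1$), subdivide $\R^H$ by finitely many hyperplanes, including the sets $\{\xi_n=0\}$, so that $g$ is affine on each cell. We count the cells themselves among the faces of this subdivision. Fix $j$, and put $s_0=f_j(z_0)$ and $c_n^\pm=(W\alpha_n^\pm)_j$. On every face other than $\{z_0\}$, the map $g$ takes some value different from $g(z_0)$. Hence, for almost every $W$:
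\begin{itemize}[nosep]
\item $\{z_0\}$ is the only face on which $f_j$ is identically $s_0$;
\item for each $n$, the numbers $c_n^+$ and $c_n^-$ are nonzero and distinct.
\end{itemize}
Choose $\chi_1\in C_c^\infty(\R)$ equal to one near $s_0$, and equal to zero near every other value that $f_j$ takes identically on a face. Let $A(z)$ be the product of $\chi_1(f_j(z))$, $h(f(z))$ and the prior density. Then $A$ is continuous, $A(z_0)\ne0$, and on each cell $A$ agrees with a Schwartz function. If \eqref{eq:cond} holds with $S=\{j\}$, then
\begin{equation}\label{eq:osc}
\int e^{i\omega f_j(z)}A(z)\,dz=0\qquad\text{for all }\omega\in\R.
\end{equation}
Write $A=\chi_2A+(1-\chi_2)A$. Here $\chi_2\in C_c^\infty(\R^H)$ equals one near $z_0$ and is supported where \eqref{eq:vertex} holds.

For $\chi_2A$, integrate by parts in each $\xi_n$ on each orthant, and add the results. With $J_0>0$ the Jacobian of the change of coordinates, its contribution as $\omega\to\infty$ is
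\[
J_0\,A(z_0)\,e^{i\omega s_0}\Big(\frac i\omega\Big)^H\prod_{n=1}^H\Big(\frac1{c_n^+}-\frac1{c_n^-}\Big)+O(\omega^{-H-1}).
\]
The leading coefficient is nonzero.

For $(1-\chi_2)A$, work cell by cell. On a face where $f_j$ is not constant, choose a constant tangent vector along which $f_j$ has derivative one. The divergence theorem turns the integral over this face into $\omega^{-1}$ times a sum of integrals of the same kind, over the face and its facets. On a face where $f_j$ is constant, the amplitude vanishes with all its derivatives, by the choice of $\chi_1$ and $\chi_2$. Repeating the step $H+1$ times shows that this contribution is $O(\omega^{-H-1})$. The two estimates contradict \eqref{eq:osc}. \qed

\paragraph{Proof of Proposition~\ref{prop:nets}(c).} The $\sigma$-compact set $\Gamma=g(\R^H)$ has zero $(H+1)$-dimensional Hausdorff measure. Fix $S$ of size $H+1$, a point $\gamma\in\Gamma$ and $\delta>0$. Draw the submatrix $W_S$ uniformly from a ball. Cover $\{\gamma'\in\Gamma:|\gamma'-\gamma|\ge\delta\}$ by balls with centres $\gamma_n$ in that set and radii $r_n$.

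If $W_S\gamma'=W_S\gamma$ for some $\gamma'$ in the $n$th ball, then $|W_S(\gamma_n-\gamma)|=O(r_n)$. This has probability $O((r_n/\delta)^{H+1})$, and the sum over $n$ can be made arbitrarily small. Letting $\delta\to0$, we see that almost every $W_S$ separates $\gamma$ from all other points of $\Gamma$. By Fubini's theorem, almost every $W_S$ is injective on a Borel set that carries the law of $g(Z)$. Its inverse there is Borel, so $g(Z)$, and hence $Y$, is almost surely a function of $Y_S$. \qed

\paragraph{A single ReLU layer.} For almost all weights and biases, any $H$ of the pre-activations have independent linear parts, and no $H+1$ of them have a common zero. The first $H-1$ vanish on a line. The remaining $N-H+1\ge2H+1$ are nonconstant on this line and have distinct zeros on it. At least $H+1$ of them increase in the same direction. Let $z_0$ be the last of their zeros in that direction.

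At $z_0$, exactly $H$ pre-activations vanish, and we take them as the coordinates $\xi_n$. At least $H$ others are positive, so $g(z)=g(z_0)$ forces $z=z_0$. Formula \eqref{eq:vertex} holds with linearly independent $\alpha_n^-$ supported on the positive units. The difference $\alpha_n^+-\alpha_n^-$ is the coordinate vector of the $n$th vanishing unit. So the $2H$ vectors are independent. \qed

\section{Proofs of Corollary~\ref{cor:complete} and Proposition~\ref{prop:linear}}\label{app:necessity}

\paragraph{Proof of Corollary~\ref{cor:complete}.} Sufficiency is Theorem~\ref{thm:graph} with $k=1$. For necessity, let $R_1$ be an indicator that violates the condition. Let $f$ be the identity on $\R^D$, let $\nu$ be uniform on the unit ball, and let $\tilde\nu(dy)=(1+y_1/2)\,\nu(dy)$. Both VAEs satisfy A3, and both satisfy A2($1$) by Lemma~\ref{lem:criteria}. We have $\tilde p\ne p$ and $\frac12\le\tilde p/p\le\frac32$. By symmetry in $y_1$, the law of $(X_2,\dots,X_D)$ is the same in both models.

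In both models, let $R_2,\dots,R_D$ be fair coins independent of everything else. In the first model, let $R_1=1$ with constant probability $\frac14$. In the second, let $R_1=1$ with probability
\[
\frac{p(X)}{4\tilde p(X)}\qquad\text{or}\qquad\frac1{4(1+Z_1/2)},
\]
according to whether the parents of $R_1$ include all of $X$ or include $Z$. These mechanisms satisfy A1. In each of them, $X$ has sub-density $p/4$ on the event $\{R_1=1\}$. By subtraction, the laws of $(X_2,\dots,X_D)$ on $\{R_1=0\}$ also agree. So the observed laws are equal. \qed

\paragraph{Remark.} Replace the ball by the cube $[-1,1]^D$. Then $\tilde p/p$ depends only on $x_1$, so the construction uses only self-masking. For $D\ge2$ it satisfies D1($1$), A1 and A3. Hence A2 cannot be deleted from Theorem~\ref{thm:graph}.

\paragraph{Proof of Proposition~\ref{prop:linear}.} Choose $a\in\R^k\setminus\{0\}$ such that $v=Wa$ has $k-1$ zero coordinates. Then $v\neq0$. Put $C=(I+W^\top W)^{-1}$ and $t=C^{-1}a$. Multiply the prior density by $1+\frac12\sin(t^\top z)$, which preserves its total mass. In the original model, $Z$ given $X=x$ is $\mathcal N(CW^\top x,C)$. Hence
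\[
\frac{\tilde p(x)}{p(x)}=1+\tfrac12\E[\sin(t^\top Z)\mid X=x]=1+\tfrac12e^{-t^\top Ct/2}\sin(v^\top x).
\]
Let $R_1=1$ with probability $\frac14$ in the first model and $p(X)/(4\tilde p(X))$ in the second. Let all other indicators copy $R_1$. Then $R_1$ has at most $D-k+1$ data parents, and A1 holds. Each record is complete or empty, and complete records have sub-density $p/4$ in both models. \qed

\section{Proof of Theorem~\ref{thm:bit}}\label{app:bit}

The complete records give $p_u\pi=\tilde p_u\tilde\pi$ for $u=0,1$. Thus $\tilde p_0p_1=\tilde p_1p_0$ on $\R^D$, and hence on $\C^D$. The meromorphic function $\rho=\tilde p_0/p_0=\tilde p_1/p_1$ is holomorphic wherever $p_0$ or $p_1$ is nonzero. Its polar set is empty or a hypersurface, so coprimality makes $\rho$ entire. By A1, $\rho$ is bounded on $\R^D$. Lemma~\ref{lem:liouville}, applied to $p_0$ and $\tilde p_0$, gives $\rho=1$.

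For the second claim, choose one point $x^{(n)}$ on each of the at most countably many irreducible components of $\{p_0=0\}$. The function $z\mapsto\phi_\Sigma(x^{(n)}-f(z))$ is bounded and nowhere zero. As a function of $\mu$, the value $p_1(x^{(n)})$ is its convolution with the $\mathcal N(0,\Lambda)$ density. This convolution is real analytic. It is not identically zero, because the Gaussian location family is complete. So it vanishes only on a null set of $\mu$.

Outside the union of these null sets, $p_1$ vanishes identically on no component of $\{p_0=0\}$. A hypersurface of common zeros would contain such a component. Hence the pair is coprime. \qed

\section{Proof of Theorem~\ref{thm:tilt}}\label{app:tilt}

First, complete priors give densities with no common zero at all. Indeed, $p_u(x)$ is the mean under $P_u$ of the bounded, nowhere zero function $\phi_\Sigma(x-f(\cdot))$.

In case (a), apply Lemma~\ref{lem:poles} in both directions. It shows that $\rho=\tilde p/p$ and $1/\rho$ are entire. In case (b), the ratio $\rho=\tilde p_u/p_u$ does not depend on $u$ on the box, and hence not on $\C^D$. The polar set of $\rho$ lies in the common zeros of the $p_u$, and that of $1/\rho$ lies in the common zeros of the $\tilde p_u$. So again both functions are entire.

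Thus $\rho=e^Q$ with $Q$ entire and real on $\R^D$. Fix $v\in\R^D$. By \eqref{eq:laplace} and \eqref{eq:ridge}, $t\mapsto\rho(tv)$ is a quotient of entire functions whose order of growth is at most two. An entire quotient of such functions also has order of growth at most two. If it has no zeros, Hadamard's theorem makes it the exponential of a polynomial of degree at most two (see \cite{levin} for both facts). So the homogeneous parts of $Q$ of degree three or more vanish at every real $v$, and $\deg Q\le2$.

Under (i), $Q=\log\pi-\log\tilde\pi=o(|x|)$, so $Q$ is constant. Normalization gives $Q=0$.

Under (ii), $\int(\tilde p-p)\log(\tilde p/p)=\int Q\tilde p-\int Qp=0$. The first integrand is nonnegative and vanishes only where $\tilde p=p$. So $Q=0$.

Under (iii), put $F(y)=\E\,e^{Q(y+\epsilon)}$. Since $\int e^Qp_u=1$, the variable $F(f(Z))$ has mean one under every $P_u$. In particular $F$ is finite somewhere, so $\Sigma^{-1}-\nabla^2Q$ is positive definite. The Gaussian integral then gives $F=e^{Q_1}$ for a polynomial $Q_1$ of degree at most two. By completeness, $Q_1(f(Z))=0$ almost surely, and so $Q_1=0$. Hence $\E\,e^{Q(y+\epsilon)}=1$ for all $y$. Completeness of the Gaussian location family gives $Q=0$. \qed

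\section{Proofs of Corollary~\ref{cor:booklet} and Theorem~\ref{thm:mle}}\label{app:learning}

\paragraph{Proof of Corollary~\ref{cor:booklet}.} Given $B=O_l$, the vector $X_{O_l}$ follows a VAE whose prior is reweighted by $w_l$. Lemmas~\ref{lem:poles} and~\ref{lem:liouville} apply to it as in the proof of Theorem~\ref{thm:graph}. Since $B$ is recorded, it follows that $(B,Y_B)$ has the same law in both models.

Let $S\subset O_l$ have size $k$. By redundancy, the ground truth satisfies $Y_{O_l}=F_{l,S}(Y_S)$ almost surely for some measurable $F_{l,S}$. The competitor satisfies the same relation given $B=O_l$. Since $\tilde w_l>0$, it also satisfies it unconditionally.

Start from any booklet $O_l$ and compose these relations along the connected overlap graph. This gives a map $F_l$, common to both models, with $Y=F_l(Y_{O_l})$ almost surely. So $Y$ is the same function of $(B,Y_B)$ in both models. Hence $\tilde\nu=\nu$ and $\tilde p=p$. \qed

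\paragraph{Proof of Theorem~\ref{thm:mle}.} Describe a member of $\mathcal M$ by its law $\nu$, its graph and its conditional probabilities. Use weak convergence for $\nu$ and locally uniform convergence for the probabilities. There are finitely many graphs. By the theorems of Prokhorov and Arzel\`a--Ascoli, $\mathcal M$ is compact and metrizable.

The density of a record is
\[
q(x_o,r)=\int p(x_o,x_m)\,P(R=r\mid x_o,x_m)\,dx_m.
\]
If $\nu_n\to\nu$ weakly, then $p_n$ and all its marginal densities converge pointwise. By Scheff\'e's lemma, $p_n\to p$ in $L^1$, and $p_n(x_o,\cdot)\to p(x_o,\cdot)$ in $L^1$ for each $x_o$. So both $p\in L^1$ and $q(x_o,r)$ depend continuously on the member of $\mathcal M$.

Next, $c^Dp(x_o)\le q(x_o,r)\le p(x_o)$. By Jensen's inequality and the moment bound, there is $K$ such that
\[
-K(1+|x_o|^2)\le\log q(x_o,r)\le K
\]
throughout $\mathcal M$. The log-likelihood is therefore continuous on a compact parameter space and has an integrable envelope.

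Under these conditions, Wald's theorem \cite[Theorem~5.14]{vaart} states that the distance from the estimator to the set of maximizers of the expected log-likelihood tends to zero in probability. Each maximizer has the true observed law and satisfies D1($k$) and A1. By Theorem~\ref{thm:graph}, its data density is $p$. Uniform continuity of the map from $\mathcal M$ to $L^1$ completes the proof. \qed

\end{document}
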